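# The Optimal Space Exponent for Sketching Any Generalized Linear Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal space exponent for sketching every locally Lipschitz generalized linear loss in high dimension. Take points in the unit ball of $\mathbb R^d$, models of norm at most $R$, additive error $\varepsilon$, and $d\ge\varepsilon^{-2}$. The best bound has the form $d\,\varepsilon^{-\alpha}$, and $\alpha$ is set by the complex singularities of the loss. There is a single family of convex sets $\Omega_p$, shrinking from the unit disc at $p=1$ to a segment as $p\to2$. For a non-affine loss and all but countably many $R$, the exponent $\alpha$ is the infimum of those $p$ for which the loss is holomorphic on $R\,\Omega_p$. A deterministic one-pass algorithm attains this exponent, and no randomized data structure improves it. In particular, uniform sampling has the optimal exponent for every non-analytic loss, and is polynomially wasteful for every analytic one.

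## 1 INTRODUCTION

Many learning methods minimize an average of a scalar loss applied to inner products. Given points $a_1,\dots,a_n$ in the unit ball of $\mathbb R^d$ (with labels folded in), a locally Lipschitz loss $\ell:\mathbb R\to\mathbb R$, and a radius $R$, the objective is
$$F(x)=\frac1n\sum_{i=1}^n\varphi(\langle a_i,x\rangle),\qquad \varphi(t)=\ell(Rt),\qquad \|x\|\le1 .$$
An *$\varepsilon$-sketch* is a bit string from which one can decode a function $\hat F$ with $\sup_{\|x\|\le1}|\hat F(x)-F(x)|\le\varepsilon$, with probability at least $2/3$. Shared randomness is free. Let $S_\varphi(d,\varepsilon)$ be the fewest bits that suffice for every data set.

Let $L\ge1$ be a Lipschitz constant of $\varphi$ on $[-1,1]$. By symmetrization and contraction (Ledoux and Talagrand, 1991), the loss $F_M$ of $M$ independent samples from any weighted data set satisfies
$$\mathbb E\,\sup_x|F_M(x)-F(x)|\le 4L/\sqrt M. \tag{1}$$
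So $\tilde O(d/\varepsilon^2)$ bits always suffice. For the squared loss $\tilde O(d/\varepsilon)$ bits suffice. We ask which power of $1/\varepsilon$ is right for a given loss.

### 1.1 Previous Sketches

The squared loss is handled by Frequent Directions (Liberty, 2013; Ghashami et al., 2016), which keeps an optimal $O(1/\varepsilon)$ vectors. It relies on $F$ being a function of the covariance matrix.

Karnin and Liberty (2019) used discrepancy to obtain coresets of $O(\sqrt d/\varepsilon)$ points when the Taylor series of $\varphi$ converges fast enough on $[-1,1]$. Phillips and Tai (2020) gave similar bounds for positive definite kernels. Chen et al. (2026) combined discrepancy with Taylor truncation for the exponential kernel of attention. Once $d\ge\varepsilon^{-2}$, a coreset of size $\sqrt d/\varepsilon$ is no smaller than a uniform sample.

Lower bounds of $\tilde\Omega(d/\varepsilon^2)$ are known for particular non-smooth losses. Li, Wang and Woodruff (2021) treat non-even powers of $|t|$, using eigenvalues of the loss on the Boolean cube, and Andoni et al. (2020) treat the hinge loss. Dexter, Drineas and Khanna (2024) obtain such a bound for the logistic loss with relative error, by letting $R\to\infty$. Gopalan et al. (2025) prove spectral lower bounds for a related two-party problem.

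For the logistic loss at a fixed radius, these works leave the whole range from $d/\varepsilon$ to $d/\varepsilon^2$ open in high dimension. They also give no rule that assigns an exponent to a general loss.

### 1.2 Our Results

We give such a rule. We define open convex sets $\Omega_p\subset\mathbb C$ for $1\le p<2$, independent of the loss, and the *critical radii*
$$R_p=\sup\{r>0:\ \ell|_{(-r,r)}\text{ extends holomorphically to } r\,\Omega_p\},\qquad \sup\emptyset=0 .$$

- If $R<R_p$, a deterministic one-pass algorithm uses $\tilde O(\varepsilon^{-p}(d+\varepsilon^{-2}))$ bits (Theorem 9).
- If $R>R_p$ and $1\le q<p$, every sketch needs $d\,\varepsilon^{-q}$ bits, for arbitrarily small $\varepsilon$ and all $d\ge\varepsilon^{-2}$ (Theorem 11).

Together these identify the exponent (Theorem 12). Both sides pass through one quantity, the largest Schatten $p$-norm of a kernel matrix of $\varphi'$. The main step shows that finiteness of this quantity is, up to the boundary, the same as holomorphy on $\Omega_p$ (Theorem 7).

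The sets $\Omega_p$ are defined by a supremum, and we have no closed form for them when $1<p<2$. We bound their heights explicitly. For example, the logistic loss reaches exponent $3/2$ at a radius between $13.8$ and $15.7$.

## 2 SCHATTEN NORMS OF A LOSS

A *configuration* $\mathcal C$ consists of finitely many points $a_i$ and $x_j$ in the unit ball of some $\mathbb R^D$, with probability weights $\mu_i$ and $\nu_j$. For continuous $\psi:[-1,1]\to\mathbb C$ and $1\le p\le2$, put
$$\psi[\mathcal C]=\big(\sqrt{\mu_i\nu_j}\;\psi(\langle a_i,x_j\rangle)\big)_{ij},\qquad \|\psi\|_{(p)}=\sup_{\mathcal C}\|\psi[\mathcal C]\|_{S_p}.$$
Here $\|\cdot\|_{S_p}$ is the $\ell_p$ norm of the singular values $\sigma_1\ge\sigma_2\ge\cdots$. We have $\|\psi\|_{(p)}\ge\|\psi\|_{(2)}=\|\psi\|_\infty$, and the functions of finite norm form a Banach space $X_p$.

A *test* is a functional $\lambda(\psi)=\sum_{ij}B_{ij}\,\psi[\mathcal C]_{ij}$ with $\|B\|_{S_{p'}}\le1$, where $1/p+1/p'=1$. It is a finitely supported complex measure on $[-1,1]$. Every unit point mass is a test, and by duality $\|\psi\|_{(p)}=\sup_\lambda|\lambda(\psi)|$.

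**Lemma 1.**

(a) *If $\lambda,\lambda'$ are tests and $\rho\in[0,1]$, the images of $\lambda\otimes\lambda'$ under $(s,t)\mapsto\rho s+(1-\rho)t$ and $(s,t)\mapsto st$ are tests. In particular $\|\psi(ut+v)\|_{(p)}\le\|\psi\|_{(p)}$ for real $u,v$ with $|u|+|v|\le1$.*

(b) *$\|t\,\psi(t)\|_{(p)}\le\|\psi\|_{(p)}$. In particular $\|t^k\|_{(p)}\le1$.*

(c) *$\log\|\psi\|_{(p)}$ is convex in $1/p$.*

*Proof.* For (a), use product weights and $B\otimes B'$. Take the points $(\sqrt\rho\,a,\sqrt{1-\rho}\,a')$ in the first case and $a\otimes a'$ in the second, and likewise for $x$.

For (b), let $A_k$ and $Y_k$ be the diagonal matrices holding the $k$th coordinates of the $a_i$ and of the $x_j$. Then
$$(t\psi)[\mathcal C]=\sum_kA_k\,\psi[\mathcal C]\,Y_k,\qquad \sum_kA_k^2\preceq I,\qquad\sum_kY_k^2\preceq I. \tag{2}$$
The map $Z\mapsto\sum_kA_kZY_k$ contracts the operator norm by Cauchy–Schwarz. It is self-adjoint, so it contracts $S_1$, and by interpolation every $S_p$.

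Part (c) is Hölder's inequality for singular values. ∎

**The sets $\Omega_p$.** Write $\hat\lambda(z)=\lambda(e^{zt})$ for $z\in\mathbb C$, and define
$$h_p(z)=\sup_{\xi>0}\frac{\log\|e^{\xi zt}\|_{(p)}}{\xi},\qquad K_p=\{\zeta:\operatorname{Re}(z\zeta)\le h_p(z)\text{ for all }z\}.$$
Let $\Omega_p$ be the interior of $K_p$, and call $c(p)=h_p(i)$ its *height*. Every test satisfies $|\hat\lambda(z)|\le e^{h_p(z)}$. Lemma 1(b) gives $|\operatorname{Re}z|\le h_p(z)\le|z|$. The sets $K_p$ decrease with $p$, so $R_p$ is nondecreasing.

The upper bound in the next lemma adapts the entangling-rate calculation of Dür et al. (2001) and Childs et al. (2003).

**Lemma 2.** *For $1<p<2$,*
$$0<\sup_{0<\theta\le\pi/4}\frac{\log(\cos^p\theta+\sin^p\theta)}{p\,\theta}\ \le\ c(p)\ \le\ \max_{0\le r\le1}\frac{r^{p-1}-r}{1+r^p}.$$

*Proof.* Take the points $\pm1\in\mathbb R$ with equal weights on both sides. Then $e^{zt}[\mathcal C]$ has singular values $|\cosh z|$ and $|\sinh z|$. Setting $z=i\theta$ gives the lower bound.

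Let $\bar c$ be the right-hand side. Fix $\mathcal C$, and write the SVD of $Z(\xi)=e^{i\xi t}[\mathcal C]$ as $\sum_j\sigma_ju_jv_j^*$. By (2), $Z'=i\sum_kA_kZY_k$. Put
$$T_{jl}=\sum_k(u_j^*A_ku_l)(v_l^*Y_kv_j).$$
Then $T_{lj}=\overline{T_{jl}}$, and $\sum_l|T_{jl}|\le1$ by Cauchy–Schwarz. Hence
$$\frac{d}{d\xi}\|Z\|_{S_p}^p=-p\sum_{j<l}(\sigma_j^{p-1}\sigma_l-\sigma_l^{p-1}\sigma_j)\operatorname{Im}T_{jl}\le p\bar c\sum_{j<l}(\sigma_j^p+\sigma_l^p)|T_{jl}|\le p\bar c\,\|Z\|_{S_p}^p .$$
Since $\|Z(0)\|_{S_p}=1$, we get $\|Z(\xi)\|_{S_p}\le e^{\bar c\xi}$. ∎

**Lemma 3.** *The function $h_p$ is sublinear, so $h_p(z)=\max_{\zeta\in K_p}\operatorname{Re}(z\zeta)$. The set $K_p$ is symmetric about both axes, and meets them in $[-1,1]$ and $[-ic(p),ic(p)]$. Also $K_1$ is the closed unit disc, and $c:[1,2]\to[0,1]$ is a decreasing bijection.*

*Proof.* Clearly $h_p$ is nonnegative and positively homogeneous. Given $z_1,z_2$ linearly independent over $\mathbb R$, choose $\zeta$ with $\operatorname{Re}(z_j\zeta)=h_p(z_j)$ for $j=1,2$. For any test, $\hat\lambda(z)e^{-z\zeta}$ has exponential type and is bounded by $1$ on the rays through $z_1$ and $z_2$. By Phragmén–Lindelöf it is bounded by $1$ between them. Thus $h_p(z_1+z_2)\le h_p(z_1)+h_p(z_2)$.

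Negating the $a_i$ and conjugating give $h_p(-z)=h_p(\bar z)=h_p(z)$. The claims about the axes follow by convexity. The two-point configuration with $\xi\to0$ gives $h_1(z)=|z|$.

By Lemma 1(c), $c$ is convex in $1/p$. It vanishes at $p=2$ and is positive elsewhere, so it is strictly decreasing, and continuous on $(1,2]$. The lower bound of Lemma 2 tends to $1=c(1)$ as $p\to1$. ∎

### 2.1 Schatten Norms and Singularities

In this subsection fix $1\le p<2$, and write $h=h_p$ and $K=K_p$. Then $h$ is $1$-Lipschitz, and $h(z)\ge\kappa|z|$ for some $\kappa>0$. We show in three steps that a finite norm forces holomorphy on $\Omega_p$.

**Lemma 4.** *There are $r_0\in(0,1)$ and $C$, depending only on $p$, with the following property. For $\psi\in X_p$, $|t_0|<1$ and $r_1=r_0(1-|t_0|)$,*
$$\psi(t_0+u)=\sum_kc_ku^k\quad\text{for real }|u|<r_1,\qquad |c_k|\le C\,r_1^{-k}\|\psi\|_{(p)}.$$

*Proof.* By Lemma 1(a) we may take $t_0=0$ and $\|\psi\|_{(p)}=1$. Consider the operator with kernel $\psi(\langle a,x\rangle)$ on $L^2$ of the uniform probability measure on $\mathbb S^{D-1}$, for $D\ge3$. It is a Hilbert–Schmidt limit of discretizations $\psi[\mathcal C]$, so its $S_p$ norm is at most $1$.

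By the Funk–Hecke formula it acts as a scalar $\beta_k$ on the $N_k$-dimensional space of harmonics of degree $k$. Moreover, $\sum_{k\ge D}N_k|\beta_k|^2$ is the squared distance in $L^2(w_D)$ from $\psi$ to the polynomials of degree below $D$. Here $w_D(t)\ge\frac12(1-t^2)^{D/2}$ is the density of one coordinate.

We have $\sum_kN_k|\beta_k|^p\le1$, and $N_k\ge\binom{k+D-2}{D-2}\ge2^{D-2}$ for $k\ge D$. So, with $\gamma=(2-p)/p$,
$$\sum_{k\ge D}N_k|\beta_k|^2\le\sup_{k\ge D}|\beta_k|^{2-p}\le2^{-\gamma(D-2)} .$$
Choose $\tau>0$ with $1-\tau^2=2^{-\gamma}$. The squared distance in $L^2[-\tau,\tau]$ from $\psi$ to these polynomials is then at most $8\cdot2^{-\gamma D/2}$, for every $D\ge3$.

Thus the Legendre coefficients of $\psi$ on $[-\tau,\tau]$ decay geometrically. Its Legendre series converges, with a bound depending only on $p$, inside a fixed ellipse with foci $\pm\tau$. Cauchy's estimates finish the proof. ∎

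**Lemma 5.** *If $\psi\in X_p$ and $|r|<1$, then $\psi(r\,\cdot)$ is a limit of polynomials in $X_p$.*

*Proof.* For each test $\lambda$, the function $r\mapsto\lambda(\psi(r\,\cdot))$ has $X_p$ norm at most $\|\psi\|_{(p)}$, by Lemma 1(a). Its $k$th Taylor coefficient at $r$ is $\lambda(e_k)$, where $e_k(s)=s^k\psi^{(k)}(rs)/k!$.

Apply Lemma 4 to this function and take the supremum over $\lambda$. This gives
$$\|e_k\|_{(p)}\le C\,(r_0(1-|r|))^{-k}\|\psi\|_{(p)},$$
and $\psi((r+u)\,\cdot)=\sum_ku^ke_k$ in $X_p$ for small $u$. So $r\mapsto\psi(r\,\cdot)$ is a real-analytic map from $(-1,1)$ to $X_p$.

For $|r|<r_0$ its values lie in the closure $\mathcal P$ of the polynomials, by Lemmas 4 and 1(b). Its image in $X_p/\mathcal P$ is analytic and vanishes near $0$, so it vanishes on $(-1,1)$. ∎

The third step reaches all of $\Omega_p$. It follows the division method of Hörmander (1967) and uses two classical facts.

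- **(H)** If $v$ is subharmonic on $\mathbb C$ and $\int|T|^2e^{-v}<\infty$, then $\bar\partial U=T$ has a solution with $\int|U|^2e^{-v}(1+|w|^2)^{-2}\le\int|T|^2e^{-v}$ (Hörmander, 1990, Theorem 4.4.2).
- **(P)** If $f$ is entire and $|f|\le Ce^{\gamma h}$, then $f(w)=\frac1{2\pi i}\oint e^{wu}b(u)\,du$ over any convex curve enclosing $\gamma K$. Here $b(u)=z\int_0^\infty e^{-\xi zu}f(\xi z)\,d\xi$ for any unit $z$ with $\operatorname{Re}(zu)>\gamma h(z)$. This is Pólya's representation (Boas, 1954, Chapter 5).

**Lemma 6.** *For each $\theta\in(0,1)$ there is $C_\theta$ such that $\sup_{\theta K}|Q|\le C_\theta\|Q\|_{(p)}$ for all polynomials $Q$.*

*Proof.* Call $\theta$ *good* if the claim holds for it. By Lemma 4, $r_0/2$ is good. Let $\theta$ be good and put $\rho=\theta/2$. We show that every $\theta'$ with $\theta\le\theta'<\theta+\rho(1-\theta)$ is good, which forces the supremum of the good values to be $1$.

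Fix $\eta\in(0,1)$ so small that
$$\gamma:=\theta'-\rho+5\eta\rho<(1-\rho)\theta .$$
Fix $\zeta\in\theta'K$ and let $f(w)=e^{w\zeta}$, so $|f|\le e^{\theta'h}$. The constants below do not depend on $\zeta$.

*Step 1: tests that are large everywhere.* For each unit $z$ there are a test $\lambda$ and $\xi>0$ such that $|\hat\lambda|>e^{(1-\eta/2)h}$ on a neighborhood of $\xi z$. By Lemma 1(a), $\hat\lambda(w/m)^m$ is the transform of a test $\lambda^{(m)}$. If $|w|$ is large and $w/|w|$ is near $z$, then $m=\lfloor|w|/\xi\rfloor$ puts $w/m$ in that neighborhood. This transform then has modulus at least $e^{(1-\eta/2)h(w)}$.

By compactness, finitely many $\lambda$ serve all directions. List all their tests $\lambda^{(m)}$ with weights $1/m$, together with the point mass at $0$ with weight $1$. Call the resulting tests $\lambda_k$ and their weights $\omega_k$, so $\sum_k\omega_k^2<\infty$. The $\ell_2$-valued entire function $g_k(w)=\omega_k\hat\lambda_k(\rho w)$ satisfies
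$$C^{-1}e^{(1-\eta)\rho h}\le|g|\le Ce^{\rho h},\qquad |g'|\le Ce^{\rho h},$$
where the last bound is Cauchy's estimate.

*Step 2: division.* Put $s=f\bar g/|g|^2$ and $y=\bar\partial s$. Then $\sum_kg_ks_k=f$, so $\sum_kg_ky_k=0$. The antisymmetric matrix
$$T_{kj}=(y_k\bar g_j-y_j\bar g_k)/|g|^2$$
therefore satisfies $\sum_jT_{kj}g_j=y_k$. Its Hilbert–Schmidt norm is at most
$$4|f||g'|/|g|^3\le Ce^{(\theta'-2\rho+3\eta\rho)h}.$$

The weight $v=2(\theta'-2\rho+4\eta\rho)h$ is convex, hence subharmonic, because $\theta'\ge2\rho$. Applying (H) entrywise gives an antisymmetric $U$ with $\bar\partial U=T$ and $\int|U|^2e^{-v}(1+|w|^2)^{-2}\le C$.

Set $f_k=s_k-\sum_jU_{kj}g_j$. Then $\bar\partial f_k=0$, so $f_k$ is entire. Antisymmetry gives $\sum_kf_kg_k=f$. Also
$$\int\sum_k|f_k|^2\,e^{-v-2\rho h}(1+|w|^2)^{-2}\le C .$$
The mean value inequality on unit discs now gives $(\sum_k|f_k|^2)^{1/2}\le Ce^{\gamma h}$.

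*Step 3: back to polynomials.* Apply (P) to each $f_k$ on the boundary of $(1-\rho)\theta K$. This curve has positive distance from $\gamma K$, so $\sum_k|b_k|^2\le C$ on it by Minkowski's inequality. Rescaling gives measures $m_k$ on $\theta K$ with
$$f_k(w)=\int e^{(1-\rho)wt}\,dm_k(t),\qquad\sum_k\omega_k\|m_k\|\le C,$$
where the last bound is Cauchy–Schwarz. Thus, locally uniformly in $w$,
$$e^{w\zeta}=\sum_k\omega_k\iint e^{w((1-\rho)t+\rho s)}\,d\lambda_k(s)\,dm_k(t).$$
Comparing Taylor coefficients in $w$ gives, for every polynomial $Q$,
$$Q(\zeta)=\sum_k\omega_k\int Q_k\,dm_k,\qquad Q_k(t)=\int Q((1-\rho)t+\rho s)\,d\lambda_k(s).$$
By Lemma 1(a), $\|Q_k\|_{(p)}\le\|Q\|_{(p)}$. Since $\theta$ is good, $|Q(\zeta)|\le C\,C_\theta\|Q\|_{(p)}$. ∎

**Theorem 7.** *Let $1\le p<2$. If $\psi$ is holomorphic on a neighborhood of $K_p$, then $\psi\in X_p$. If $\psi\in X_p$, then $\psi|_{(-1,1)}$ extends holomorphically to $\Omega_p$.*

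*Proof.* For $\zeta\notin K$, choose a unit $z$ with $\operatorname{Re}(z\zeta)-h(z)=\operatorname{dist}(\zeta,K)$. The identity
$$\frac1{\zeta-t}=z\int_0^\infty e^{-\xi z\zeta}e^{\xi zt}\,d\xi$$
gives $\|(\zeta-t)^{-1}\|_{(p)}\le1/\operatorname{dist}(\zeta,K)$. Cauchy's formula on a curve around $K$ proves the first claim.

For the second, fix $r\in(0,1)$. Lemma 5 gives polynomials converging to $\psi(r\,\cdot)$ in $X_p$, and hence uniformly on $[-1,1]$. By Lemma 6 they converge locally uniformly on $\Omega_p$. So $\psi|_{(-r,r)}$ extends to $r\,\Omega_p$. Let $r\to1$. ∎

## 3 ALGORITHM AND ANALYSIS

The sketch is a small data set lying in a low-dimensional subspace. The subspace is spanned by gradients of $F$, as in active subspace methods (Constantine et al., 2014). We count the bits kept between arrivals, and assume that an upper bound on $n$ is known. Hidden constants depend on $\ell$, $R$ and $p$.

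> **Algorithm 1: Reduce**(a weighted point set with loss $F$, tolerance $\delta$)
>
> 1. Set $E\leftarrow\{0\}$.
> 2. While some $\|x\|\le1$ has $\operatorname{dist}(\nabla F(x),E)>\delta$, set $E\leftarrow E+\operatorname{span}\{\nabla F(x)\}$.
> 3. Project every point orthogonally onto $E$.
> 4. Choose a multiset of $M=\lceil16L^2/\delta^2\rceil$ projected points whose loss is uniformly within $\delta$ of that of the projected set.
> 5. Return an orthonormal basis of $E$ and the coordinates of these $M$ points.

Line 4 is possible by (1). We bound the loop by a determinant argument, of the kind used for greedy reduced bases (DeVore et al., 2013).

**Lemma 8.** *If $\varphi'\in X_p$, then Algorithm 1 stops with $\dim E\le(\|\varphi'\|_{(p)}/\delta)^p$. It changes the loss by at most $2\delta$ at every $x$.*

*Proof.* Suppose the loop has chosen $x_1,\dots,x_k$, and let $G$ have columns $\nabla F(x_j)$. The product of the singular values of $G$ equals the product of the distances in line 2, so it exceeds $\delta^k$.

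Let $\mathcal C$ consist of the input points with their weights $\mu_i$, and the $x_j$ with weights $1/k$. Then $G/\sqrt k=W\,\varphi'[\mathcal C]$, where $W$ has columns $\sqrt{\mu_i}\,a_i$ and $\|W\|_F\le1$. Horn's product inequality and the AM–GM inequality give
$$\frac\delta{\sqrt k}\le\Big(\prod_{j\le k}\sigma_j(W)\,\sigma_j(\varphi'[\mathcal C])\Big)^{1/k}\le k^{-1/2}\,k^{-1/p}\,\|\varphi'\|_{(p)} .$$
This bounds $k$.

Let $P$ be the projection onto the final $E$. The projected set has loss $F(Px)$. The segment from $Px$ to $x$ lies in the unit ball and is orthogonal to $E$. So $|F(x)-F(Px)|\le\delta$ by the stopping rule. Line 4 adds another $\delta$. ∎

**Theorem 9.** *Let $1\le p<2$ and $R<R_p$. A deterministic one-pass algorithm maintains an $\varepsilon$-sketch in*
$$\varepsilon^{-p}\,(d+\varepsilon^{-2})\,\operatorname{polylog}(nd/\varepsilon)$$
*bits. Moreover, $S_\varphi(d,\varepsilon)=O\big(\varepsilon^{-p}(d+\varepsilon^{-2})\log(d/\varepsilon)\big)$.*

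*Proof.* Since $R<R_p$, the function $\varphi'$ is holomorphic near $K_p$. By Theorem 7 it lies in $X_p$. So an output of Algorithm 1 consists of $O(\delta^{-p}(d+M))$ numbers.

Shrink its coordinates by the factor $1-\delta/(2L)$ and round all numbers to $O(\log(d/\delta))$ bits. Each point stays in the unit ball and moves by at most $\delta/L$. One call thus has error at most $3\delta$. Applying it to the whole data set proves the second claim.

For the stream, use merge-and-reduce (Bentley and Saxe, 1980). Keep at most one summary of $2^j$ points for each $j$. When two summaries of the same level meet, give each weight $1/2$ and reduce their union. The error grows by at most $3\delta$ per level. Take $\delta=\varepsilon/(3\log_2(2n))$, and answer with the weighted union of the summaries. ∎

### 3.1 A Matching Lower Bound

We now show that a small sketch forces a finite Schatten norm. The idea is that each large singular value of a kernel matrix of the derivative lets a data set encode one further $d$-dimensional vector.

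**Lemma 10.** *Let $\psi:[-1,1]\to\mathbb R$ satisfy $|\psi'|\le L$, and let $\psi'$ be $H$-Lipschitz, where $L,H\ge1$. Let $1\le q<p<2$. Suppose that for every $\varepsilon<1/2$ some $d\ge1/(2\varepsilon^2)$ has $S_\psi(d,\varepsilon)\le C_0\,d\,\varepsilon^{-q}$. Then for each $\rho\in(0,1)$,*
$$\|\psi'(\rho\,\cdot)\|_{(p)}\le CH,$$
*where $C$ depends only on $C_0,L,\rho,p,q$.*

*Proof.* Put $\chi=\psi'(\rho\,\cdot)$. Since $\sigma_1(\chi[\mathcal C])\le L$ and $p>q\ge1$, it suffices to prove that for all $\mathcal C$ and $N\ge1$,
$$\sigma_{2N}(\chi[\mathcal C])\le C\,(N^{-1/q}+H/N). \tag{3}$$

*Step 1: reduce the dimension.* Let $\Pi$ have $N$ rows of independent $\mathcal N(0,1/N)$ entries. Replace each point $a$ by $\tilde a=\Pi a/\max(1,\|\Pi a\|)$, and likewise each $x$. Then
$$|\langle\tilde a,\tilde x\rangle-\langle a,x\rangle|\le|\langle\Pi a,\Pi x\rangle-\langle a,x\rangle|+\big|\|\Pi a\|^2-\|a\|^2\big|+\big|\|\Pi x\|^2-\|x\|^2\big| .$$
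Each term on the right has second moment at most $2/N$. So some configuration $\mathcal C'$ in $\mathbb R^N$ has $\|\chi[\mathcal C']-\chi[\mathcal C]\|_F\le5H/\sqrt N$.

Put $\sigma=\sigma_N(\chi[\mathcal C'])$, which is at most $L/\sqrt N$. Weyl's inequality gives $\sigma_{2N}(\chi[\mathcal C])\le\sigma+5H/N$. We may assume $\sigma\ge240H/((1-\rho)N)$, since otherwise (3) holds.

*Step 2: encode a matrix.* Now let $a_i,x_j,\mu_i,\nu_j$ refer to $\mathcal C'$. The top $N$ left singular vectors give $u_i\in\mathbb R^N$ such that
$$\sum_i\mu_iu_iu_i^\top=I,\qquad \sum_j\nu_j\,w(x_j)w(x_j)^\top\succeq\sigma^2I,\qquad\text{where } w(x)=\sum_i\mu_i\chi(\langle a_i,x\rangle)u_i .$$
Put $\pi_i=\frac12(1+\|u_i\|^2/N)$. Then $\sum_i\mu_i\pi_i=1$ and $\pi_i\ge\max(1/2,\|u_i\|/\sqrt N)$.

Let $d\ge2N$ and $d'=d-N$. For $V\in\mathbb R^{d'\times N}$ of operator norm at most $1$, place weight $\mu_i\pi_i$ on the point
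$$\Big(\sqrt\rho\,a_i,\ \sqrt{1-\rho}\,\frac{Vu_i}{\pi_i\sqrt N}\Big),$$
which lies in the unit ball. Call the resulting $\psi$-loss $F_V$. For $\|x\|,\|y\|\le1$, Taylor's theorem gives
$$\Big|F_V(\sqrt\rho\,x,\sqrt{1-\rho}\,y)-\sum_i\mu_i\pi_i\psi(\rho\langle a_i,x\rangle)-\frac{1-\rho}{\sqrt N}\,y^\top Vw(x)\Big|\le\frac H2\sum_i\frac{\mu_i(y^\top Vu_i)^2}{\pi_iN}\le\frac HN .$$
For any $V,V'$, some $x_j$ has $\|(V-V')w(x_j)\|\ge\sigma\|V-V'\|_F$. Therefore
$$\|F_V-F_{V'}\|_\infty\ge(1-\rho)\,\sigma\,\|V-V'\|_F/\sqrt N-2H/N. \tag{4}$$

*Step 3: count.* A matrix with independent $\mathcal N(0,1/(16d'))$ entries has expected operator norm at most $1/2$. So it has norm at most $1$ with probability at least $1/2$. By the chi-squared lower tail bound, any Frobenius ball of radius $\sqrt N/60$ has probability at most $(\sqrt e/15)^{d'N}\le8^{-d'N}$. Hence there are $4^{d'N}$ matrices of norm at most $1$ at pairwise Frobenius distance at least $\sqrt N/60$.

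Put $\varepsilon=(1-\rho)\sigma/(300L)$. By (4) their losses are $2.5\varepsilon$ apart. By (1) we can replace the weighted sets by unweighted ones whose losses remain more than $2\varepsilon$ apart. For some choice of its randomness, a sketch succeeds on two thirds of these data sets, and they must receive distinct strings. So $S_\psi(d,\varepsilon)\ge d'N\ge dN/2$ for all $d\ge2N$.

Since $\varepsilon\le1/(300\sqrt N)$, this covers the dimension in the hypothesis. Thus $N\le2C_0\varepsilon^{-q}$, which gives $\sigma\le CN^{-1/q}$ and proves (3). ∎

**Theorem 11.** *Let $\ell$ be locally Lipschitz, $1\le q<p<2$, and $R>R_p$. There are arbitrarily small $\varepsilon$ such that*
$$S_\varphi(d,\varepsilon)\ge d\,\varepsilon^{-q}\qquad\text{for all }d\ge\varepsilon^{-2}.$$

*Proof.* Suppose not. By monotonicity in $\varepsilon$, there is $C_0$ such that every $\varepsilon<1/2$ has some $d\ge\varepsilon^{-2}$ with $S_\varphi(d,\varepsilon)\le C_0d\varepsilon^{-q}$.

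We first show that $\varphi$ is analytic on $(-1,1)$. Fix $\rho\in(0,1)$, and for $0<b\le1-\rho$ put
$$\psi_b(t)=\frac1b\int_0^b\varphi(\rho t+v)\,dv .$$
Then $|\psi_b'|\le L$, the derivative $\psi_b'$ is $(2L/b)$-Lipschitz, and $\|\psi_b-\varphi(\rho\,\cdot)\|_\infty\le Lb$.

To sketch $\psi_b$, sketch $\varphi$ on the points $(\sqrt\rho\,a_i,\sqrt{1-\rho})$ and average the answers at $(\sqrt\rho\,x,v/\sqrt{1-\rho})$ over $v\in[0,b]$. So $S_{\psi_b}(d-1,\varepsilon)\le S_\varphi(d,\varepsilon)$. Lemma 10 gives $\|\psi_b'(\rho\,\cdot)\|_{(p)}\le C/b$, with $C$ independent of $b$. By Lemma 1(a,b) and the identity
$$\psi_b(\rho t)=\psi_b(0)+\rho t\int_0^1\psi_b'(r\rho t)\,dr,$$
we also have $\|\psi_b(\rho\,\cdot)\|_{(p)}\le C/b$.

Define $p_1<2$ by $\frac1{p_1}=\frac13\cdot\frac1p+\frac23\cdot\frac12$. By Lemma 1(c),
$$\|(\psi_b-\psi_{b/2})(\rho\,\cdot)\|_{(p_1)}\le C\,b^{-1/3}\,b^{2/3}.$$
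Summing over dyadic $b$ shows $\varphi(\rho^2\cdot)\in X_{p_1}$. Since $\rho$ is arbitrary, Lemma 4 shows that $\varphi$ is analytic on $(-1,1)$.

Now $\varphi(\rho\,\cdot)$ has a Lipschitz derivative, and it can be sketched by scaling the points. Lemma 10 gives $\varphi'(\rho^2\cdot)\in X_p$. By Theorem 7, $\ell'$ extends holomorphically to the convex set $\rho^2R\,\Omega_p$, and hence so does $\ell$. Letting $\rho\to1$ gives $R_p\ge R$, a contradiction. ∎

### 3.2 The Exponent

Call $R$ *exceptional* if $R_p=R$ for more than one $p$. Since $R_p$ is monotone in $p$, only countably many radii are exceptional.

**Theorem 12.** *Let $\ell$ be locally Lipschitz and not affine on $[-R,R]$, with $R$ not exceptional. For any dimensions $\varepsilon^{-2}\le d_\varepsilon\le\varepsilon^{-O(1)}$,*
$$\limsup_{\varepsilon\to0}\frac{\log\big(S_\varphi(d_\varepsilon,\varepsilon)/d_\varepsilon\big)}{\log(1/\varepsilon)}\;=\;\alpha\;:=\;\inf\{p\in[1,2):R<R_p\},$$
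*where $\inf\emptyset=2$. A deterministic one-pass algorithm attains this exponent.*

*Proof.* The upper bound is Theorem 9. When $\alpha=2$, run the same algorithm with line 4 alone, storing the chosen points directly.

If $\alpha>1$, then $R_p\le R$ for all $p<\alpha$. The inequality is strict because $R$ is not exceptional. Theorem 11 then gives the lower bound.

If $\alpha=1$, then $\varphi$ is analytic, and we pack subspaces as one does for the squared loss. Choose $|t_0|<1$ with $\varphi''(t_0)\ne0$. For small $r>0$ the function
$$e(t)=\tfrac12\big(\varphi(t_0+rt)+\varphi(t_0-rt)\big)-\varphi(t_0)$$
has $e(1)\ne0$ and $|e(t)|\le2|e(1)|t^2$ on $[-1,1]$. Let $N=\lfloor|e(1)|/(5\varepsilon)\rfloor$.

For an orthonormal frame $V=(v_1,\dots,v_N)$ in $\mathbb R^{d-1}$, use the $2N$ points $(\sqrt{|t_0|},\pm\sqrt r\,v_i)$. At the query $(\operatorname{sgn}(t_0)\sqrt{|t_0|},\sqrt r\,y)$ their loss is $\varphi(t_0)+\frac1N\sum_ie(\langle v_i,y\rangle)$. If $\|V'^\top V\|_F^2\le N/4$, some $y=v_i$ has $\|V'^\top y\|^2\le1/4$. There the two losses differ by at least $|e(1)|/(2N)>2\varepsilon$.

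For small $\varepsilon$ we have $d-1\ge16N$, so a random frame has $\mathbb E\|V'^\top V\|_F^2\le N/16$. By concentration on the Stiefel manifold, it violates the bound $N/4$ with probability $e^{-\Omega(dN)}$. Hence there are $e^{\Omega(dN)}$ pairwise separated data sets, and $S_\varphi(d,\varepsilon)=\Omega(d/\varepsilon)$. ∎

**Interpretation of bounds.** The exponent depends on where the loss stops being holomorphic, and not on the kind of singularity found there. For $\varphi(t)=t^2/2$ we have $\|\varphi'\|_{(1)}=1$, so Lemma 8 keeps at most $1/\delta$ directions, as Frequent Directions does. In general, neither randomness nor offline access to the data improves the exponent.

## 4 EXAMPLES

**Non-analytic losses.** If $\ell$ fails to be real-analytic at some point of $(-R,R)$, then $R_p<R$ for all $p<2$, and $\alpha=2$. This covers the hinge, squared hinge and Huber losses once a breakpoint is in range. It also covers infinitely differentiable losses that are not analytic.

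**Analytic losses.** By Lemma 3, $K_p$ shrinks to $[-1,1]$ as $p\to2$. So $\alpha<2$ whenever $\ell$ is analytic near $[-R,R]$. Non-affine entire losses, such as the exponential loss, have $\alpha=1$ at every radius.

**Singularities on the imaginary axis.** Suppose $\ell$ is holomorphic off $\{iy:|y|\ge y_0\}$ and singular at $\pm iy_0$. By Lemma 3, $R_p=y_0/c(p)$. No radius is exceptional, and
$$\alpha=c^{-1}\big(\min(1,\,y_0/R)\big).$$
One curve therefore governs the logistic and sigmoid losses ($y_0=\pi$), the log-cosh loss ($y_0=\pi/2$), and the pseudo-Huber and Cauchy losses $\sqrt{1+t^2}$ and $\log(1+t^2)$ ($y_0=1$). Both bounds in Lemma 2 are $\Theta(2-p)$, so $2-\alpha=\Theta(y_0/R)$ as $R\to\infty$.

Evaluating those bounds numerically gives the following for the logistic loss.

| exponent $\alpha$ | radius at which it is reached |
|---|---|
| 1.10 | between 4.71 and 4.86 |
| 1.25 | between 7.16 and 7.68 |
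| 1.50 | between 13.8 and 15.7 |
| 1.75 | between 33.0 and 39.1 |
| 1.90 | between 89.9 and 109.0 |

## 5 CONCLUSION & DISCUSSION

In high dimension, the space exponent of a generalized linear loss is determined by the position of its singularities relative to one family of convex sets. The sketch that attains it is itself a weighted data set. It therefore preserves convexity of the objective, and a regularizer or solver can be chosen after the pass.

**What remains open.** We have no closed form for $\Omega_p$ when $1<p<2$. The bounds match only for $d\ge\varepsilon^{-2}$, and Theorem 11 holds along a sequence of accuracies. Theorem 12 omits the exceptional radii, such as $R=1$ for the Huber loss with breakpoints $\pm1$. Finally, our results concern space only. Lines 2 and 4 of Algorithm 1 are exhaustive searches, and we do not know whether the optimal exponent can always be reached in polynomial time.
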